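\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\zoom}{\textsc{SensZoom}}

\begin{document}
\title{Continual Release of High-Degree Counts\\ Below Global Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song et al.\ showed that, for growing networks with a public degree bound $D$, the number of nodes of degree at least $\tau$ can be released $T$ times under node differential privacy with noise proportional to $D$. Their worst case places $D$ nodes just below the threshold. We ask how far the factor $D$ can be reduced in the same model, either when at most $\mu$ nodes share any one degree near $\tau$, or when the threshold may be missed by $s$.

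For constant $\eps$, and for $\tau,\mu,s,\delta$ in ranges specified in the paper, we answer both questions up to logarithmic factors. In the first setting, the optimal $(\eps,\delta)$-private error is $\min\{\mu\sqrt T,\,D^{1/3}\mu^{2/3}\}$, and it can be attained without knowing $\mu$. Under pure privacy it is $\sqrt{D\mu}$ once $T\gtrsim\sqrt{D/\mu}$. In the second setting, the optimal $(\eps,\delta)$-private error is $1+D/s^2$ once $T\gtrsim s^2$, although noise calibrated to the global sensitivity of any statistic cannot do better than $D/s$. Under pure privacy, for $T\gtrsim s^3$, it is $(1+D/s)\log^2T$ up to a constant factor.
\end{abstract}

\section{Introduction}

The number of highly connected people is one of the most basic summaries of a social network. In a disease transmission network, it counts the patients who are linked to many other infections. Such networks grow over time and are highly sensitive, so we would like to publish this count repeatedly while protecting each participant.

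Song, Little, Mehta, Vinterbo and Chaudhuri~\cite{song} showed how to do this with node differential privacy when all degrees obey a public bound $D$. They proved that the sequence of differences between consecutive counts has global sensitivity $2D+1$, whatever the number $T$ of releases. Later work reduced the error to $D\cdot\mathrm{polylog}(T)/\eps$~\cite{fho}. The factor $D$ has remained, and in the worst case it must: one person can have $D$ contacts who are all exactly one edge short of the threshold $\tau$.

This worst case is fragile in two ways. First, it needs many nodes of the same degree, whereas in the tail of a degree distribution there may be only a few. Second, it needs the threshold to be exact, whereas $\tau$ is usually a convention. In the experiments of~\cite{song}, for example, it is a percentile of the degrees. For a single release, either observation can remove the factor $D$ almost entirely.

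In this paper we determine how much of this gain survives continual release. The main difficulty is that a person's contacts can approach the threshold a few at a time. The person's influence is then small at every step, but it can be measured again and again. We show that this forces an error polynomial in $D$, and that the right polynomial is much smaller than $D$ itself.

Call a graph sequence \emph{$\mu$-spread} if no degree between $\tau/2$ and $2\tau$ is ever shared by more than $\mu$ nodes. Say that an algorithm has \emph{slack} $s$ if its error is measured from the range of counts at thresholds $\tau-s,\dots,\tau+s$. Table~\ref{tab:results} gives the optimal error in both settings. As in~\cite{song}, privacy is required on all degree-bounded sequences, and only on those. The results cover undirected graphs, and out-degrees in directed graphs of bounded in-degree.

\begin{table}[h]
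\centering
\caption{Optimal worst-case error over $T$ releases, for constant $\eps$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c}
\hline
 & $(\eps,\delta)$-privacy & $\eps$-privacy\\ \hline
Slack $s\ge 1$ & $\tilde\Theta(1+D/s^2)$ for $T\gtrsim s^2$ & $\Theta((1+D/s)\log^2T)$ for $T\gtrsim s^3$\\ \hline
Exact threshold, $\mu$-spread & $\tilde\Theta(\min\{\mu\sqrt T,\ D^{1/3}\mu^{2/3}\})$ & $\tilde\Theta(\sqrt{D\mu})$ for $T\gtrsim\sqrt{D/\mu}$\\ \hline
\end{tabular}

\smallskip
\parbox{0.85\textwidth}{\footnotesize Undirected lower bounds assume $D\ge5\tau$. The first row assumes $s\le\tau-2$, and on the left $s\ge1/\eps$ and $\delta\lesssim1/s$. If an entry of the second row is written as $\mu S$, it assumes $\mu\le\eps D$, $S\ge20$, $\delta\le1/S$, and that $\tau$ exceeds $S$ by a polylogarithmic factor. Sections~\ref{sec:slack} and~\ref{sec:spread} give the full statements.}
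\end{table}

For example, when $\mu$ is constant and $T$ is large, the error falls from $D$ to about $D^{1/3}$ under approximate privacy and to about $D^{1/2}$ under pure privacy, and it can fall no further. The left column is attained by a single algorithm that is told neither $\mu$ nor $s$. It exploits the fact that the times at which a person has a large influence are also the times at which many answers are acceptable.

\subsection{Related Work}

Continual release and the binary tree mechanism are due to~\cite{dnpr,css}. Fichtenberger, Henzinger and Ost~\cite{fho} combine this mechanism with the difference sequences of~\cite{song}. Jain, Smith and Wagaman~\cite{jsw} remove the degree promise under approximate privacy, and prove lower bounds of $\Omega(D\log T/\eps)$ for the edge count and for a bin of the degree histogram. The upper bounds in this line of work are at least linear in $D$. For counting bits under pure privacy, the optimal error was recently shown to be $\Theta(\log^2T/\eps)$ by Bairaktari, Dahl and Larsen~\cite{bdl} and by Harrison and Leeman~\cite{hl}. We use their lower bound as a black box.

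For a single release, errors below global sensitivity come from smooth sensitivity~\cite{nrs}, propose-test-release~\cite{dl} and inverse sensitivity~\cite{ad,fdy}. Blurring the degree distribution to lower its sensitivity is used by Raskhodnikova et al.~\cite{local} for static graphs in the local model. Our pure-privacy algorithm is this idea applied to~\cite{song,fho}. Our main algorithm uses two further known ideas. The Gaussian tree mechanism pays only for the geometric mean of the largest value and the total variation of a person's influence~\cite{jkrss,ajs}. Also, one private estimate can be used to reduce the sensitivity of the next~\cite{coinpress}.

Our lower bounds use fingerprinting~\cite{tardos,buv,dssuv} and packing~\cite{ht}, with one query embedded in each time step as in~\cite{jrss}. The bound with the factor $\log^2T$ also adapts the reduction to input-independent noise of~\cite{bdkt} and the envelope construction of~\cite{bcsz}. We are not aware of earlier work that establishes the trade-offs in Table~\ref{tab:results}.

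\section{Preliminaries}

\subsection{Graphs and Graph Sequences}

We use the model of~\cite{song}. A graph sequence $\calG=(G_1,\dots,G_T)$ consists of simple graphs and starts from an empty $G_0$. At each time, any finite set of nodes arrives, together with edges that have at least one new endpoint. Nothing is deleted, and there is no bound on the number of nodes. An algorithm outputs a number $a_t$ after seeing $G_t$.

We treat two cases together. An undirected sequence is \emph{$D$-bounded} if all degrees are at most $D$. A directed sequence is \emph{$D$-bounded} if all in-degrees are at most $D$, and in this case the word \emph{degree} will always mean out-degree. In both cases, adding a node raises the degrees of at most $D$ other nodes, each by one.

\subsection{Differential Privacy}

Two sequences are \emph{neighbors} if one is obtained from the other by deleting a node and its edges.

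\begin{definition}[\cite{dmns,song}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-private if
$\Prob[\mathcal A(\calG)\in O]\le e^\eps\,\Prob[\mathcal A(\calG')\in O]+\delta$
for all neighboring $D$-bounded sequences $\calG,\calG'$ and all events $O$. It is $\eps$-private if this holds with $\delta=0$.
\end{definition}

Throughout, $0<\eps\le1/2$ and $\delta\le1/3$. All lower bounds assume that $\tau\ge3$ and, in the undirected case, that $D\ge5\tau$.

\subsection{Graph Functions and Accuracy}

For $j>0$, let $H_j(G)$ be the number of nodes of degree at least $j$. For integers $0\le s<\tau$, let
\[
K_s(G)=[\,H_{\tau+s}(G),\ H_{\tau-s}(G)\,].
\]
These intervals grow with $s$, and $K_0(G)$ is the single point $H_\tau(G)$.

\begin{definition}
An algorithm has \emph{error $\alpha$ with slack $s$} on a class of sequences if, on each sequence in the class, with probability at least $2/3$, every $a_t$ is within $\alpha$ of $K_s(G_t)$. The default class is that of all $D$-bounded sequences.
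\end{definition}

Thus we measure the largest error over time, as in~\cite{jsw}, rather than the sum of the errors, as in~\cite{song}.

\begin{definition}
A $D$-bounded sequence is \emph{$\mu$-spread}, for an integer $\mu\ge1$, if for all $t$ and all $j\in[\tau/2,2\tau]$, at most $\mu$ nodes of $G_t$ have degree $j$.
\end{definition}

\subsection{Other Notation}

We write $\tilde O$ and $\tilde\Theta$ to hide powers of $\log(2TD\tau/\delta)$, omitting $\delta$ when it is zero. Let $h=\lfloor\log_2T\rfloor+1$.

A \emph{tree}~\cite{dnpr,css} receives at most $T$ numbers $x_1,x_2,\dots$, with $x_0=0$. On receiving $x_j$, it makes one \emph{record} for each $2^\ell$ dividing $j$, namely $x_j-x_{j-2^\ell}$ plus independent noise. It then estimates $x_j$ by adding the at most $h$ records that correspond to the binary expansion of $j$. There are $h$ possible values of $\ell$, and records with the same $\ell$ cover disjoint intervals.

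\section{Main Algorithm}\label{sec:alg}

Our algorithms work with averages of consecutive counts. For integers $a\ge0$ and $w\ge1$, let
\[
F_{a,w}(G)=\frac1w\sum_{j=a+1}^{a+w}H_j(G).
\]
The following lemma refines the sensitivity analysis of~\cite{song}. All proofs are in the appendices.

\begin{lemma}\label{lem:influence}
Let $\calG$ and $\calG'$ be $D$-bounded, with $\calG'$ obtained by adding one node. Then
$F_{a,w}(G'_t)-F_{a,w}(G_t)=o_t+I_t/w$, where
\begin{enumerate}
\item $0=o_0\le o_1\le\dots\le o_T\le1$;
\item $I_0=0$, $\ 0\le I_t\le D$, and $\sum_t|I_t-I_{t-1}|\le2D$;
\item each of $G_t$ and $G'_t$ has at least $I_t$ nodes with degree in $[a,a+w]$.
\end{enumerate}
\end{lemma}

\paragraph{Baseline Approach} The natural way to use slack is to average over all permitted thresholds and feed the result to a tree with Laplace noise.

\begin{lemma}\label{lem:baseline}
For $0\le s<\tau$ and $0<\beta<1$, there is an $\eps$-private algorithm whose outputs, with probability at least $1-\beta$, are all within
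$O\big((1+\frac{D}{s+1})\,h\,(h+\log\frac1\beta)/\eps\big)$ of $K_s(G_t)$.
\end{lemma}

\paragraph{Our Approach} Suppose that about $W$ nodes have degree near $\tau$. By Lemma~\ref{lem:influence}, a person's influence on an average of width $s$ is about $W/s$ at most, and its total variation is about $D/s$. Gaussian noise of order $\sqrt{WD}/s$ therefore suffices. Meanwhile $K_s$ has length about $W$. So the noise fits inside $K_s$ unless $W\lesssim D/s^2$, and in that case the noise is itself at most about $D/s^2$.

The obstacle is that $W$ is private and changes over time. Algorithm~\ref{alg} handles this with $L$ nested levels. Each level estimates one average below $\tau$ and one above it. If the two estimates are far apart, their midpoint is a valid answer. If they are close, few nodes have degrees in between, and the next level can work in that range with less noise.

Formally, fix an integer $1\le L\le s$, and let $w=\lfloor s/L\rfloor$ and $r_i=(L-i)w$. Level $i\in\{1,\dots,L\}$ uses
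\[
F_i^+=F_{\tau-r_i-w-1,\,w},\qquad F_i^-=F_{\tau+r_i,\,w}.
\]
Its parameters do not depend on the data. Let
\[
\Lambda=\frac{4h}{\eps}\sqrt{2L\,\ln\tfrac2\delta\,\ln\tfrac{8LT}{\delta}},\qquad W_1=D,
\]
and for $i=1,\dots,L$ define
\[
g_i=1+\frac{\min\{\sqrt{2DW_i},\ \sqrt T\,W_i\}}{w},\qquad
\sigma_i=\frac{4g_i}{\eps}\sqrt{Lh\ln\tfrac2\delta},\qquad
e_i=\Lambda g_i,\qquad W_{i+1}=4e_i.
\]

\begin{algorithm}[h]
\caption{\zoom(sequence $\calG$, threshold $\tau$, slack $s$, levels $L$, privacy parameters $\eps,\delta$)}
\label{alg}
\begin{algorithmic}
\State For each level $i$, create two trees with noise $N(0,\sigma_i^2)$.
\For{$t=1,\dots,T$}
 \For{$i=1,\dots,L$}
  \State Give $F_i^+(G_t)$ and $F_i^-(G_t)$ to the trees of level $i$, and get estimates $\tilde F^+$ and $\tilde F^-$.
  \If{$\tilde F^+-\tilde F^-\ge2e_i$ \textbf{or} $i=L$}
   \State Output $a_t=(\tilde F^++\tilde F^-)/2$ and go to time $t+1$.
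  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Note that a tree receives an input only at the times when its level is visited.

\begin{theorem}\label{thm:zoom}
For $\delta>0$ and $1\le L\le s<\tau$, \zoom\ is $(\eps,\delta)$-private. With probability at least $1-\delta/2$, every $a_t$ is within $e_L$ of $K_s(G_t)$. Moreover:
\begin{enumerate}
\item if $L=\lceil\log_2\log_2(4s)\rceil$, then $e_L\le8\Lambda+512L^2\Lambda^2D/s^2$;
\item if $L=\lceil\log_2(2D)\rceil$ and $s\ge16L\Lambda\sqrt T$, then $e_L\le3\Lambda$.
\end{enumerate}
\end{theorem}

The slack does not have to be chosen in advance, because one output can meet the guarantees for all values of $s$.

\begin{theorem}\label{thm:all}
For $\delta>0$, there are a factor $\lambda=\tilde O(1)$, $\lambda\ge1$, and an $(\eps,\delta)$-private algorithm with the following property. With probability at least $1-\delta$, for all $t$ and all $0\le s<\tau$, the output $a_t$ is within
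\[
\frac\lambda\eps+\frac{\lambda D}{\max\{\eps,(\eps s)^2\}}
\]
of $K_s(G_t)$, and it is within $\lambda/\eps$ of $K_s(G_t)$ if $s\ge\lambda\sqrt T/\eps$.
\end{theorem}

Degree distributions are often drawn on a logarithmic axis, where a small relative error in the degree is harmless. In this sense the whole tail can be released at once.

\begin{corollary}\label{cor:tail}
Fix a constant integer $q\ge3$, and let $\delta>0$. There is an $(\eps,\delta)$-private algorithm that, with probability at least $1-\delta$, outputs for every $t$ and every degree $1\le d\le D$ a number within $\tilde O(1/\eps+D/(\eps d)^2)$ of
$[H_{(1+2/q)d}(G_t),\,H_{(1-2/q)d}(G_t)]$.
\end{corollary}

\section{Lower Bounds with Slack}\label{sec:slack}

\subsection{Approximate Privacy}

We first show that the rate $D/s^2$ cannot be improved by any algorithm.

\begin{theorem}\label{thm:approx}
Let $1/\eps\le s\le\tau-2$, $\ \delta\le1/(60s)$ and $T\ge3601(\eps s)^2$. Every $(\eps,\delta)$-private algorithm with slack $s$ has error $\Omega(1/\eps+D/(\eps s)^2)$.
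\end{theorem}

Together with Theorem~\ref{thm:all}, this shows an abrupt dependence on the number of releases. While $T$ is below $(\eps s)^2$ by a polylogarithmic factor, the error is $\tilde O(1/\eps)$. Once $T$ passes a constant multiple of $(\eps s)^2$, the full term $D/(\eps s)^2$ appears.

The approach of~\cite{song,fho} is to fix a statistic and add noise proportional to a global sensitivity. This cannot reach the optimal rate, however the statistic is chosen.

\begin{lemma}\label{lem:fixed}
Let $0\le s\le\tau-2$ and $\alpha<\infty$. If $f(G)$ is within $\alpha$ of $K_s(G)$ for every $D$-bounded graph $G$, then $f$ has global sensitivity at least $D/(8s+4)$ on $D$-bounded graphs.
\end{lemma}

\subsection{Pure Privacy}

Under pure privacy the baseline is optimal, including its logarithmic factors.

\begin{theorem}\label{thm:pure}
There is a constant $C$ such that, for $0\le s\le\tau-2$ and $T\ge C(s+1)^3\eps^{-6}$, the smallest error of an $\eps$-private algorithm with slack $s$ is
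\[
\Theta\left(\Big(1+\frac D{s+1}\Big)\frac{\log^2T}{\eps}\right).
\]
\end{theorem}

The usual reduction from counting loses the factor $\log^2T$ here, because $2s+1$ people are needed to push even one node across the window. The same people can, however, push nodes at many different times. This yields a counting mechanism that is private only for large groups of changes. We show that such a mechanism can be converted into an ordinary private one on a shorter stream. The conversion averages over very large graphs, so it uses the absence of a bound on the number of nodes. The proofs of Theorem~\ref{thm:approx} and of the lower bounds in the next section need only polynomially many nodes.

\section{Exact Thresholds on Spread Sequences}\label{sec:spread}

We now return to the statistic $H_\tau$ of~\cite{song}, with no slack. Accuracy is required on $\mu$-spread sequences, and privacy is still required on all $D$-bounded sequences.

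\subsection{Approximate Privacy}

\begin{theorem}\label{thm:spreadapprox}
Let $1\le\mu\le\eps D$ and
\[
S=\min\left\{\frac{\sqrt T}{\eps},\ \Big(\frac{D}{\mu\eps^2}\Big)^{1/3}\right\}.
\]
\begin{enumerate}
\item If $\delta>0$ and $\tau\ge4\lambda S$, the algorithm of Theorem~\ref{thm:all} has error $O(\lambda\mu S)$ on $\mu$-spread sequences.
\item If $20\le S\le\tau$ and $\delta\le1/S$, every $(\eps,\delta)$-private algorithm has error at least $\mu S/80$ on $\mu$-spread sequences.
\end{enumerate}
\end{theorem}

On a $\mu$-spread sequence with $\tau\ge 2$, adding or deleting a node changes each individual count by at most $\mu+1$. The theorem therefore measures the price of using local sensitivity over time. For constant $\eps$, this price grows like $\sqrt T$ and then stops at $(D/\mu)^{1/3}$.

\subsection{Pure Privacy}

\begin{theorem}\label{thm:spreadpure}
Let $1\le\mu\le\eps D$ and $S=\sqrt{D/(\mu\eps)}$.
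\begin{enumerate}
\item If $\tau\ge4S$, there is an $\eps$-private algorithm with error $O(\mu S\log^2(2T))$ on $\mu$-spread sequences.
\item If $20\le S\le\tau$ and $T\ge3\eps S$, every $\eps$-private algorithm has error at least $\mu S/80$ on $\mu$-spread sequences.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The sensitivity $2D+1$ of the high-degree count reflects a worst case that can be avoided, but under continual release it can be avoided only in part. In the parameter ranges above, we found the optimal error up to logarithmic factors for spread sequences and for thresholds with slack. Pure and approximate privacy differ polynomially in both settings.

Three questions remain open. Except in Theorem~\ref{thm:pure}, we have not determined the logarithmic factors. We have not treated short horizons under pure privacy. Finally, Corollary~\ref{cor:tail} uses slack proportional to the degree, and we do not know the optimal error for releasing all thresholds with a common additive slack.

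\appendices

\section{Proofs of Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
A node of degree $d$ contributes $\phi(d)=\min\{1,\max\{0,(d-a)/w\}\}$ to $F_{a,w}$. Let $o_t$ be the contribution of the added node $v^*$, which is zero before it arrives. Degrees never decrease, so item 1 holds.

At most $D$ other nodes $u$ gain a unit of degree from $v^*$. Let $t_u$ be the time at which the edge responsible appears, and let $d_t(u)$ be the degree of $u$ in $G_t$. The difference $\phi(d+1)-\phi(d)$ is $1/w$ for $a\le d<a+w$ and is zero otherwise. So the claimed identity holds with
\[
I_t=\#\{u:\ t\ge t_u,\ a\le d_t(u)<a+w\}.
\]
Each $u$ is counted during a single interval of time, which gives item 2. A node counted at time $t$ has degree in $[a,a+w]$ in both $G_t$ and $G'_t$, which gives item 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:baseline}]
Let $w=2s+1$ and $F=F_{\tau-s-1,w}$, so that $F(G)\in K_s(G)$. Give $F(G_1),F(G_2),\dots$ to a tree with Laplace noise of scale $b=h(1+2D/w)/\eps$. By Lemma~\ref{lem:influence}, the records with any one value of $\ell$ have $L_1$-sensitivity at most $1+2D/w$. Hence the algorithm is $\eps$-private.

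Each noise variable $Z$ satisfies $\E e^{Z/2b}=4/3$. By Markov's inequality, a sum of at most $h$ of them exceeds $2b(h+\ln(2T/\beta))$ in absolute value with probability at most $\beta/T$. A union bound over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zoom}]
\emph{The good event.} Draw the noise of all possible records in advance. The error of a tree on its $j$-th input is then a fixed Gaussian variable, whatever the time of that input. At level $i$ its variance is at most $h\sigma_i^2$, and $e_i=\sigma_i\sqrt{2h\ln(8LT/\delta)}$. Let $\calE$ be the event that, at each level $i$, all these errors are at most $e_i$ in absolute value. There are $2LT$ errors in total, and each fails with probability at most $\delta/(4LT)$. So $\Prob[\calE]\ge1-\delta/2$.

\emph{Accuracy.} Since $r_i+w\le s$, we have $H_{\tau+s}\le F_i^-\le F_i^+\le H_{\tau-s}$. Suppose that $\calE$ holds. If $\tilde F^+-\tilde F^-\ge2e_i$, then
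\[
F_i^-\le\tilde F^-+e_i\le a_t\le\tilde F^+-e_i\le F_i^+,
\]
so $a_t\in K_s(G_t)$. If the output is produced at level $L$, it is within $e_L$ of $(F_L^++F_L^-)/2\in K_s(G_t)$.

\emph{Influence at a visited level.} Fix two neighboring sequences, run the algorithm on either one, and suppose that $\calE$ holds. We claim that whenever level $i$ is visited at time $t$, the quantity $I_t$ of Lemma~\ref{lem:influence} is at most $W_i$ for both $F_i^+$ and $F_i^-$.

For $i=1$ this is item 2 of the lemma. If level $i+1$ is visited, then the test at level $i$ failed, so on the actual input
\[
H_{\tau-r_i-1}-H_{\tau+r_i+1}\le F_i^+-F_i^-<4e_i=W_{i+1}.
\]
Thus fewer than $W_{i+1}$ nodes have degree in $[\tau-r_i-1,\tau+r_i]$. The two ranges $[a,a+w]$ of level $i+1$ are
$[\tau-r_i-1,\tau-r_{i+1}-1]$ and $[\tau+r_{i+1},\tau+r_i]$, and both lie in this interval. Item 3 of the lemma, which applies to either neighbor, proves the claim.

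\emph{Privacy.} The \emph{transcript} is the ordered list of all records. The outputs are a function of the transcript. The earlier records determine which record is made next, and they determine the two times to which it refers.

For a record $p$, let $y_p$ be its noiseless value on the actual input minus its noiseless value on the neighbor, where both are evaluated at those same two times. Let $Z_p$ be its noise and $\sigma_p^2$ the variance of that noise. The logarithm of the ratio of the two densities of the transcript is
\[
\sum_p\frac{(Z_p+y_p)^2-Z_p^2}{2\sigma_p^2}=\frac V2+R,
\qquad V=\sum_p\frac{y_p^2}{\sigma_p^2},\quad R=\sum_p\frac{y_pZ_p}{\sigma_p^2}.
\]

Fix one tree of level $i$ and one value of $\ell$. Its records cover at most $T$ disjoint time intervals, whose endpoints are visit times or $0$. Up to sign, $y_p$ is the increment of $o_t+I_t/w$ over the interval of $p$. The increments of $o_t$ have $L_2$-norm at most $1$. On $\calE$, each increment of $I_t$ has absolute value at most $W_i$, and these absolute values sum to at most $2D$. Their squares therefore sum to at most $\min\{2DW_i,\,TW_i^2\}$. So these records have $\sum y_p^2\le g_i^2$. Summing over the $2L$ trees and the $h$ values of $\ell$ shows that, on $\calE$,
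\[
V\le\rho:=\frac{\eps^2}{8\ln(2/\delta)}\le\eps.
\]

Since $y_p$ and $\sigma_p$ are determined before $Z_p$ is used, $\E\exp(xR-x^2V/2)=1$ for every real $x$. Markov's inequality with $x=\eps/(2\rho)$ gives
\[
\Prob[R>\eps/2,\ V\le\rho]\le e^{-\eps^2/(8\rho)}=\delta/2.
\]
Hence $\Prob[V/2+R>\eps]\le\delta$. This holds with either neighbor as the input, so the algorithm is $(\eps,\delta)$-private.

\emph{The size of $e_L$.} We use $w\ge s/(2L)$ and $\Lambda\ge1$. Both choices of $L$ in the theorem satisfy $L\le s$.

For item 1, let $M=\max\{8\Lambda,\,128D\Lambda^2/w^2\}$. Then
\[
W_{i+1}\le4\Lambda+4\Lambda\sqrt{2DW_i}/w\le\tfrac12M+\tfrac12\sqrt{MW_i}.
\]
So $x_i=\max\{1,W_i/M\}$ satisfies $x_{i+1}\le\sqrt{x_i}$. Also $x_1\le s^2$ and $2^L\ge\log_2s$, which gives $x_{L+1}\le4$. Therefore $e_L=W_{L+1}/4\le M$, and item 1 follows.

For item 2, we have $w\ge8\Lambda\sqrt T$, so $W_{i+1}\le4\Lambda+W_i/2$. Hence $W_{L+1}\le8\Lambda+D2^{-L}\le8\Lambda+1/2$, and $e_L\le3\Lambda$.
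\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $s_0=0$, and let $s_1<\dots<s_J$ be the powers of two below $\tau$, starting from $1$. For $s_0$ run the algorithm of Lemma~\ref{lem:baseline}. For each other $s_j$ run \zoom, with the number of levels that minimizes $e_L$. Give each run privacy parameters $(\eps/(J+1),\delta/(J+1))$ and failure probability at most $\delta/(J+1)$. By composition, the runs together are $(\eps,\delta)$-private.

Fix a time $t$. Let $a^{(j)}$ be the output of run $j$, let $\alpha_j$ be its error bound, and put $C_j=[a^{(j)}-\alpha_j,\,a^{(j)}+\alpha_j]$. Start with $b=a^{(J)}$. For $j=J-1,\dots,0$, replace $b$ by the nearest point of $C_j$. Output the final value of $b$.

Suppose that no run fails, so that each $C_j$ meets $K_{s_j}=K_{s_j}(G_t)$. After step $j$ we have $b\in C_j$, so $b$ is within $2\alpha_j$ of $K_{s_j}$. For $i<j$, the interval $C_i$ contains a point $z\in K_{s_i}\subseteq K_{s_j}$. Step $i$ moves $b$ to a point between $b$ and $z$, and so does not increase its distance from $K_{s_j}$. Thus the output is within $2\alpha_j$ of $K_{s_j}$ for every $j$.

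For $1\le s<\tau$, some $s_j$ lies in $(s/2,s]$, and both $K_0$ and $K_{s_j}$ are contained in $K_s$. The stated bounds now follow from Lemma~\ref{lem:baseline} and Theorem~\ref{thm:zoom}, because $J+1$, the two choices of $L$, and $\eps\Lambda$ are all $\tilde O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
For $d<q$, use Lemma~\ref{lem:baseline} with threshold $d$ and no slack. For $q2^j\le d<q2^{j+1}$, use \zoom\ with $s=2^j$ and $\tau=2^j\lfloor d/2^j\rfloor$. Then $d/(2q)<s\le d/q$ and $[\tau-s,\tau+s]\subseteq[(1-2/q)d,(1+2/q)d]$. Only $O(q\log(2D))$ distinct runs are needed, and we divide $\eps$ and $\delta$ equally among them.
\end{proof}

\section{Hard Sequences}\label{app:hard}

Let $B=\lceil D/2\rceil$. Our constructions use three kinds of nodes.
\begin{itemize}
\item A \emph{leaf} has at most one edge. In the directed case this edge points to the leaf.
\item A \emph{target} is a node whose degree we control. It arrives with some leaves of its own, whose number is its \emph{base degree}, and it may be joined to hubs. In the directed case its edges point away from it.
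\item A \emph{hub} arrives at time $1$ and is joined to at most $B$ targets. In the undirected case it also arrives with $2\tau+1$ leaves of its own.
\end{itemize}
A leaf has degree at most $1$. An undirected hub has degree in $[2\tau+1,D]$, because $D\ge5\tau$. A directed hub has out-degree $0$ and in-degree at most $D$. So no leaf or hub has degree in $[\tau/2,2\tau]$. For $s\le\tau-2$, the leaves and hubs contribute the same known amount to both ends of $K_s$. Deleting nodes keeps a sequence $D$-bounded.

Let $N\le2\tau$, $k\le T$ and $m\ge1$ be integers with $mk\le B$. Fix a list of $m$ base degrees in $\{0,\dots,\tau-1\}$. For $X\in\{0,1\}^{N\times k}$, define a sequence $\calG(X)$ with $N$ hubs as follows. At time $j\le k$, a block of $m$ targets with the listed base degrees arrives. All of them are joined to hub $i$ if $X_{ij}=1$, and none of them is otherwise. At time $j+1\le k$, each of these targets receives $2\tau+1$ more leaves. Targets have degree at most $3\tau+N\le5\tau$, so $\calG(X)$ is $D$-bounded.

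At time $j$, all targets of earlier blocks have degree above $2\tau$. So the nodes outside block $j$ contribute a number $\kappa_j$ that does not depend on $X$. Given the outputs of an algorithm, let $Y_j=1$ if $a_j>\kappa_j+m/2$, and let $Y_j=-1$ otherwise. We say that the algorithm \emph{reads columns} if the following holds for every $X$, with probability at least $2/3$ on input $\calG(X)$: $Y_j=1$ for all columns $j$ that are all ones, and $Y_j=-1$ for all columns $j$ that are all zeros.

\begin{lemma}\label{lem:columns}
No $(\eps,\delta)$-private algorithm reads columns if
\begin{enumerate}
\item $\delta=0$ and $k\ge2\eps N+1$; or
\item $\delta\le1/(20N)$ and $k\ge(20\eps N)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, consider the $2^k$ matrices whose rows are all equal. They require distinct values of $Y$. Deleting the $N$ hubs turns all their sequences into the same sequence. Group privacy then gives
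$1\ge2^k\cdot\frac23e^{-\eps N}\ge\frac43(4/e)^{\eps N}$, which is false.

Item 2 is the fingerprinting argument of~\cite{tardos,buv,dssuv}, which we give in full. Draw $p_1,\dots,p_k$ independently with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Given these, draw independent bits $X_{ij}$ with means $p_j$. Let
\[
U_{ij}=\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Z_i=\sum_jY_jU_{ij}.
\]
The function $f_j(p)=\E[Y_j\mid p_j=p]$ is a polynomial. If the algorithm reads columns, then $f_j(1)\ge1/3$ and $f_j(0)\le-1/3$. Differentiating the Bernoulli likelihood gives
$\E[Y_j\sum_iU_{ij}\mid p_j=p]=\sqrt{p(1-p)}\,f_j'(p)$.
Integrating against the density of $p_j$ and summing over $j$, we obtain
\begin{equation}\label{eq:corr}
\sum_i\E Z_i=\sum_j\frac{f_j(1)-f_j(0)}{\pi}\ge\frac{2k}{3\pi}.
\end{equation}

Define $Z_i'$ in the same way as $Z_i$, but from a run on $\calG(X)$ with hub $i$ deleted. Given $p$, that run is independent of row $i$. So $\E Z_i'=0$ and $\E(Z_i')^2=k$. Given $p$ and $X$, the variables $Z_i$ and $Z_i'$ are the same function of the outputs on two neighboring sequences. This function is bounded in absolute value by $\sum_j|U_{ij}|$, which has expectation at most $k$. Applying privacy to its positive and negative parts gives
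\[
\E Z_i\le\E Z_i'+(e^\eps-1)\E|Z_i'|+2\delta k\le2\eps\sqrt k+2\delta k.
\]
With~\eqref{eq:corr}, this yields $0.212k\le2\eps N\sqrt k+0.1k$. Hence $\sqrt k<20\eps N$, a contradiction.
\end{proof}

\section{Proofs of Section~\ref{sec:slack}}

\subsection{Approximate Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\alpha$ be the error. Put $N=2s+1$, $k=\lceil(20\eps N)^2\rceil$ and $m=\lfloor B/k\rfloor$. Then $k\le3601(\eps s)^2\le T$ and $\delta\le1/(20N)$.

If $m\ge1$, use the sequences $\calG(X)$ with all base degrees equal to $\tau-s-1$. An all-zero column $j$ gives $K_s(G_j)=\{\kappa_j\}$, and an all-one column gives $K_s(G_j)=\{\kappa_j+m\}$. An algorithm with $\alpha<m/2$ would read columns. So $\alpha\ge m/2$ by Lemma~\ref{lem:columns}, and this is also true when $m=0$.

Next let $q=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$. Let $q$ targets of base degree $2\tau+1$ arrive at time $1$, and compare this with the sequence in which these targets are deleted. The two intervals $K_s(G_1)$ are $\{q\}$ and $\{0\}$. If $\alpha<q/2$, group privacy for the event $a_1>q/2$ gives
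$2/3\le e^{1/2}/3+qe^{1/2}\delta<0.57$,
where we used $\delta\le\eps/60$. Hence $\alpha\ge1/(8\eps)\ge1/4$.

Finally, $B/k\le m+1\le6\alpha$. The two bounds together prove the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $N=2s+1$. Take $J$ teams, each with $N$ hubs and $B$ targets of base degree $\tau-s-1$. Joining all hubs of each team to all targets of that team moves the single point $K_s$ up by $JB$. So $f$ changes by at least $JB-2\alpha$. This change can be made by deleting and reinserting each hub, in $2NJ$ steps between $D$-bounded neighbors. Letting $J\to\infty$ shows that the sensitivity is at least $B/(2N)\ge D/(8s+4)$.
\end{proof}

\subsection{Pure Privacy}

Let $A$ denote the prefix-sum matrix of the appropriate size. We use the following case of~\cite[Theorem 2]{bdl}; see also~\cite{hl}.

\begin{theorem}[\cite{bdl}]\label{thm:bdl}
There are constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n^{-1/2}\le\theta\le1/2$. If a mechanism $\mathcal M$ on $\{0,1\}^n$ is $\theta$-differentially private with respect to changing one bit, then
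$\max_x\E\|\mathcal M(x)-Ax\|_\infty\ge c_0\log^2n/\theta$.
\end{theorem}

The next lemma extends this bound to mechanisms that are private only for groups of changes.

\begin{lemma}\label{lem:coarse}
Let $k\ge1$ be an integer, let $\eta>0$, and suppose that $\theta=\eta/k\le1/2$. Let $\calV$ be the set of nonnegative integer vectors $v$ of length $T$ with $\|v\|_1\le k$. Suppose that for every $J$ there are random vectors $Y_c\in\mathbb R^T$, indexed by $c\in\{0,\dots,J\}^{\calV}$, such that:
\begin{enumerate}
\item if $c$ and $c'$ differ by one in a single coordinate, then $\Prob[Y_c\in O]\le e^\eta\,\Prob[Y_{c'}\in O]$ for every event $O$;
\item $\|Y_c-A\sum_vc_vv\|_\infty\le a$ with probability at least $2/3$.
\end{enumerate}
If $T\ge C_1(\eta+\theta^{-2})^3$ for a sufficiently large constant $C_1$, then $a=\Omega(\log^2T/\theta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: remove the input.} Round each $Y_c$ to an integer vector. This preserves item 1, and it preserves item 2 with $a'=a+1/2$ in place of $a$. Let $\xi_c=A^{-1}Y_c-\sum_vc_vv\in\mathbb Z^T$, and let $\nu_J$ be the average over $c$ of the distributions of $\xi_c$.

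Fix $v\in\calV$, and let $c'$ be $c$ with $c_v$ increased by one. By item 1, $\Prob[\xi_c=\xi]$ and $\Prob[\xi_{c'}=\xi-v]$ are within a factor $e^\eta$ of each other. On each side, this pairing omits a fraction $1/(J+1)$ of the indices. So
\[
\nu_J(\xi\pm v)\le e^\eta\nu_J(\xi)+\frac1{J+1}\qquad\text{for all }\xi\in\mathbb Z^T.
\]
Since $\mathbb Z^T$ is countable, a subsequence of the $\nu_J$ converges pointwise to some $\nu$. This limit has total mass at most $1$ and satisfies $\nu(\xi\pm v)\le e^\eta\nu(\xi)$. The set $\Xi=\{\xi\in\mathbb Z^T:\|A\xi\|_\infty\le a'\}$ is finite, so $\nu(\Xi)\ge2/3$.

\emph{Step 2: pass from groups to single changes.} Write any $u\in\mathbb Z^T$ as $u^+-u^-$, its positive part minus its negative part. Each $u^\pm$ is a sum of $\lceil\|u^\pm\|_1/k\rceil$ members of $\calV$. Hence $\nu(\xi+u)\le e^{\theta\|u\|_1+2\eta}\nu(\xi)$. Define
\[
\bar\nu(\xi)=\sup_{u\in\mathbb Z^T}e^{-\theta\|u\|_1}\nu(\xi+u).
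\]
Then $\nu\le\bar\nu\le e^{2\eta}\nu$. By the triangle inequality, changing one coordinate of $\xi$ by one changes $\bar\nu(\xi)$ by a factor of at most $e^\theta$. Normalize $\bar\nu$ to a probability distribution. Under this distribution, $\Xi$ has probability at least $\frac23e^{-2\eta}\ge e^{-2\eta-1}$.

\emph{Step 3: restore the success probability.} Let $n=\lfloor T^{1/3}\rfloor$. If $C_1$ is large enough, then $n\ge\max\{n_0,\,2\eta+1,\,\theta^{-2}\}$. Divide the first $n^3$ coordinates of $\xi$ into $n^2$ consecutive blocks of length $n$. Call a block \emph{good} if all its own prefix sums are at most $2a'$ in absolute value. When $\xi\in\Xi$, all blocks are good. By the chain rule, there is a $j$ such that
\[
\Prob[\text{block $j$ is good}\mid\text{all earlier blocks are good}]\ \ge\ e^{-(2\eta+1)/n^2}\ \ge\ 1-\frac1n.
\]
Let $Z\in\mathbb Z^n$ be distributed as block $j$ under this conditioning. The conditioning involves only other coordinates. So changing one coordinate of $z$ by one changes $\Prob[Z=z]$ by a factor of at most $e^\theta$.

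The mechanism that maps $x\in\{0,1\}^n$ to $A(x+Z)$, with each coordinate clipped to $[0,n]$, is therefore $\theta$-differentially private. Its expected maximum error is at most $2a'+n\cdot\frac1n=2a+2$. Theorem~\ref{thm:bdl} gives $2a+2\ge c_0\log^2n/\theta$. For large $C_1$ the right side is at least $4$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The upper bound is Lemma~\ref{lem:baseline} with $\beta=1/3$. For the lower bound, let an $\eps$-private algorithm have error $\alpha$ with slack $s$. We apply Lemma~\ref{lem:coarse} twice. In both applications $\eta\le2s+1$ and $\theta\ge\eps/2$, so its condition on $T$ holds when $C$ is large enough.

First take $k=1$ and $\eta=\eps$. For each unit vector $v\in\calV$ and each $j\le J$, let $2\tau+1$ leaves arrive at the time $t$ with $v_t=1$. A target joined to these leaves arrives with them if and only if $j\le c_v$. Then $K_s(G_t)$ is the single point $(A\sum_vc_vv)_t$. The outputs of the algorithm satisfy both conditions of the lemma with $a=\alpha$. Hence
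\begin{equation}\label{eq:own}
\alpha=\Omega(\log^2T/\eps).
\end{equation}

Now take $N=2s+1$, $\eta=2\eps N$ and $k=\lceil2\eta\rceil$. If $k>B$, then $4\eps N>B$, so $D/(s+1)=O(1)$ and \eqref{eq:own} already proves the theorem. Otherwise let $m=\lfloor B/k\rfloor$, so that $B/2\le mk\le B$.

For each $v\in\calV$ and each $j\le J$, create a team with $N$ hubs. For each $t$, the team has $mv_t$ targets of base degree $\tau-s-1$ that arrive at time $t$. If $j\le c_v$, join all hubs of the team to all its targets, and otherwise join none. Each hub is joined to at most $mk\le B$ targets. Each target has degree $\tau-s-1$ or $\tau+s$. Thus $K_s(G_t)$ is the single point
$\kappa+m(A\sum_vc_vv)_t$, where $\kappa$ does not depend on $c$.

Changing one $c_v$ by one amounts to deleting and reinserting $N$ hubs. So the vectors $Y_c=((a_t-\kappa)/m)_{t=1}^T$ satisfy both conditions of the lemma with $a=\alpha/m$. We conclude that
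\[
\alpha=\Omega\Big(\frac{mk}{\eta}\log^2T\Big)=\Omega\Big(\frac{D\log^2T}{\eps(s+1)}\Big).
\]
Combining this with \eqref{eq:own} completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:spread}}

We use two observations in both proofs. Note also that $\mu\le\eps D$ implies $S\ge1/\eps$ in both theorems.

For the upper bounds, let $s\le\tau/2$. On a $\mu$-spread sequence, the interval $K_s(G_t)$ contains $H_\tau(G_t)$ and has length at most $2\mu s$. So error $\alpha$ with slack $s$ implies error $\alpha+2\mu s$ with no slack.

For the lower bounds, let $N=\lfloor S/20\rfloor\ge S/40$ and $m=\mu N$. In the construction of Appendix~\ref{app:hard}, use each base degree $\tau-N,\dots,\tau-1$ exactly $\mu$ times. The hubs raise the degrees of all targets in a block by the same amount. Only the newest block can have degrees in $[\tau/2,2\tau]$. Hence every $\calG(X)$ is $\mu$-spread. An all-zero column $j$ gives $H_\tau(G_j)=\kappa_j$, and an all-one column gives $H_\tau(G_j)=\kappa_j+m$. So an algorithm with error less than $\mu S/80\le m/2$ reads columns. It remains to choose a $k\le T$ with $mk\le B$ to which Lemma~\ref{lem:columns} applies.

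\begin{proof}[Proof of Theorem~\ref{thm:spreadapprox}]
For item 1, let $s=\lceil\lambda S\rceil\le2\lambda S\le\tau/2$. If $S=\sqrt T/\eps$, Theorem~\ref{thm:all} gives error $\lambda/\eps$ with slack $s$. Otherwise $D/(\eps S)^2=\mu S$, and the theorem gives error at most $\lambda/\eps+\lambda\mu S$ with slack $s$. Since $1/\eps\le\mu S$, the error with no slack is $O(\lambda\mu S)$ in both cases.

For item 2, let $k=\lceil(\eps S)^2\rceil$. Then $k\le T$, $\ k\ge(20\eps N)^2$ and $\delta\le1/(20N)$. Also $k\le2(\eps S)^2$, so $mk\le\mu\eps^2S^3/10\le D/10\le B$. Item 2 of Lemma~\ref{lem:columns} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spreadpure}]
For item 1, apply Lemma~\ref{lem:baseline} with $s=\lceil S\rceil\le\tau/2$ and $\beta=1/3$. Since $D/(\eps S)=\mu S\ge1/\eps$, the error with no slack is $O(\mu S\log^2(2T))$.

For item 2, let $k=\lceil2\eps N\rceil+1\le3\eps S\le T$. Then $mk\le3\mu\eps S^2/20=3D/20\le B$. Item 1 of Lemma~\ref{lem:columns} applies.
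\end{proof}

\begin{thebibliography}{99}
\bibitem{song} S.~Song, S.~Little, S.~Mehta, S.~Vinterbo and K.~Chaudhuri, ``Differentially private continual release of graph statistics,'' arXiv:1809.02575, 2018.
\bibitem{fho} H.~Fichtenberger, M.~Henzinger and L.~Ost, ``Differentially private algorithms for graphs under continual observation,'' in \emph{ESA}, 2021.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{css} T.-H.~H.~Chan, E.~Shi and D.~Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, 2011.
\bibitem{jsw} P.~Jain, A.~Smith and C.~Wagaman, ``Time-aware projections: Truly node-private graph statistics under continual observation,'' arXiv:2403.04630, 2024.
\bibitem{bdl} K.~Bairaktari, M.~E.~Dahl and K.~G.~Larsen, ``The binary tree mechanism is optimal for differentially private continual counting,'' arXiv:2607.00876, 2026.
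\bibitem{hl} C.~Harrison and E.~Leeman, ``Tight lower bounds for differentially private continual counting,'' arXiv:2609.17650, 2026.
\bibitem{nrs} K.~Nissim, S.~Raskhodnikova and A.~Smith, ``Smooth sensitivity and sampling in private data analysis,'' in \emph{STOC}, 2007.
\bibitem{dl} C.~Dwork and J.~Lei, ``Differential privacy and robust statistics,'' in \emph{STOC}, 2009.
\bibitem{ad} H.~Asi and J.~Duchi, ``Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms,'' in \emph{NeurIPS}, 2020.
\bibitem{fdy} J.~Fang, W.~Dong and K.~Yi, ``Shifted inverse: A general mechanism for monotonic functions under user differential privacy,'' in \emph{CCS}, 2022.
\bibitem{local} S.~Raskhodnikova, A.~Smith, C.~Wagaman and A.~Zavyalov, ``Local node differential privacy,'' arXiv:2602.15802, 2026.
\bibitem{jkrss} P.~Jain, I.~Kalemaj, S.~Raskhodnikova, S.~Sivakumar and A.~Smith, ``Counting distinct elements in the turnstile model with differential privacy under continual observation,'' in \emph{NeurIPS}, 2023.
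\bibitem{ajs} J.~D.~Andersson, P.~Jain and S.~Sivakumar, ``Improved accuracy for private continual cardinality estimation in fully dynamic streams via matrix factorization,'' arXiv:2601.02257, 2026.
\bibitem{coinpress} S.~Biswas, Y.~Dong, G.~Kamath and J.~Ullman, ``CoinPress: Practical private mean and covariance estimation,'' in \emph{NeurIPS}, 2020.
\bibitem{tardos} G.~Tardos, ``Optimal probabilistic fingerprint codes,'' in \emph{STOC}, 2003.
\bibitem{buv} M.~Bun, J.~Ullman and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{STOC}, 2014.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan, ``Robust traceability from trace amounts,'' in \emph{FOCS}, 2015.
\bibitem{ht} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{STOC}, 2010.
\bibitem{jrss} P.~Jain, S.~Raskhodnikova, S.~Sivakumar and A.~Smith, ``The price of differential privacy under continual observation,'' in \emph{ICML}, 2023.
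\bibitem{bdkt} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy and K.~Talwar, ``Unconditional differentially private mechanisms for linear queries,'' in \emph{STOC}, 2012.
\bibitem{bcsz} C.~Borgs, J.~Chayes, A.~Smith and I.~Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518, 2018.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\end{thebibliography}
\end{document}
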